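# THE DOMINATION OF DOUBLE-STOCHASTIC MATRICES BY CHANGES OF ORTHONORMAL FUNCTION SYSTEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The optimality of the Loève-Karhunen expansion can be proved by observing that the squared moduli of a unitary matrix form a double-stochastic matrix. We ask how much is given away in this step. Every finite double-stochastic matrix $A$ is shown to admit a real orthogonal matrix of the same order with $T_{ij}^2\ge A_{ij}/(4-3A_{ij})$, and a complex unitary matrix with $|T_{ij}|^2\ge A_{ij}/(2-A_{ij})$, for all $i,j$ at once. Thus the odds of each transition are divided by at most 4 or 2, whatever the order. The real factor 4 is the best possible. The best complex factor lies between $\sqrt2$ and 2.

Every contraction of order $n$ is dominated in modulus, element by element, by a unitary matrix of order $n$ if and only if $n\le3$ (in the real case, $n\le 2$). For infinite contractions such domination holds with an arbitrarily small relative loss. As a by-product, the constant $\sqrt6$ in Lust-Piquard's theorem on the elements of bounded operators is lowered to 2 for real operators and to $\sqrt2$ for complex ones.

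## SECTION I

## INTRODUCTION

We begin by distinguishing two ways of mixing a probability distribution. One is to apply a double-stochastic matrix, as in a Markov chain. The other is to regard the probabilities as the shares of an ensemble of signals carried by certain orthonormal functions, and to change the functions. Every mixing of the second kind is also of the first kind. Watanabe (ref 16) derived from this fact both the entropy-minimizing and the error-minimizing property of the Loève-Karhunen (L-K) expansion.

His proof of the latter property uses a lemma of Kakutani. The $n\times n$ corner of the matrix of squared overlaps is cut out, and its elements are increased until it is double-stochastic again. The corner comes from two function systems, but the completed matrix is produced by arithmetic alone. Can it be chosen so that it too comes from two function systems?

Suppose we ask for two real orthonormal triples whose nine squared overlaps are all at least $1/3$. There are none, and one of the nine is always as small as $1/9$. Some loss is therefore inevitable for general double-stochastic matrices. One might expect the loss to grow with $n$, since $n^2$ demands must be met by a rotation having only $n(n-1)/2$ parameters. We shall find that, when the loss is measured on the odds, this small example is the worst there is (theorem 1).

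With complex functions the loss is at most half as large (theorem 2). If the matrix is really a corner of a change of system, the loss can always be avoided up to order two in the real case and order three in the complex case, and at no higher finite order (theorem 3). For infinite contractions it can be made arbitrarily small (theorem 4). The exact value of the best complex factor is not determined here.

Matrices of squared overlaps are called unistochastic. They are completely understood in order three (ref 1), and their description is already difficult in order four (ref 5). Nechita, Ouyang and Szczepanek (ref 14) approximate all double-stochastic matrices by enlarging the order of the unitary matrix, which we do not allow. Jaming and Matolcsi (ref 9) study the real problem when all the elements are equal.

The closest earlier result belongs to operator theory. Lust-Piquard (ref 10) proved that if the rows and columns of a non-negative matrix $(a_{ij})$ have Euclidean length at most one, then there is an operator $Y$ with $|Y_{ij}|\ge a_{ij}$ and $\|Y\|\le\sqrt6$. We quote this from Davidson and Donsig (ref 7, theorem 2.8); see also ref 12. They call $\sqrt6$ optimal, citing an addendum which the present author has not seen. Section V shows that this cannot be so for the statement as they print it.

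Her method, as the author recalls it from Ball's exposition (ref 3), follows Bang (ref 4) and Nazarov (ref 13) in choosing signs to maximize a norm, here the trace norm. This is equivalent to the maximization in our section III, so the existence of an orthogonal matrix with *some* universal factor should be regarded as implicit in that work. What is added there is the deformation argument giving the sharp inequality. The idea used in section IV, of maximizing a product and invoking the maximum principle, is borrowed from Ortega-Moreno's proof (ref 15) of Ball's complex plank theorem (ref 2). That theorem produces one unit vector, whereas we need a whole orthonormal system.

## SECTION II

## DOMINATION BY A CHANGE OF FUNCTION SYSTEM

The scalars are either real or complex, and in the real case "unitary" means orthogonal. A star denotes the complex conjugate and a dagger the hermitian conjugate. A contraction is a matrix of operator norm at most one.

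Two complete orthonormal systems $\{\phi_j\}$ and $\{\psi_i\}$ are connected by the unitary matrix

$$T_{ij}=\int_a^b\psi_i^*(x)\,\phi_j(x)\,dx. \tag{1}$$

If $\{\phi_j\}$ is the L-K system of an ensemble of normalized signals, with eigenvalues $\lambda_j$, then the mean squared coefficient of $\psi_i$ is

$$\rho_i=\sum_j|T_{ij}|^2\lambda_j. \tag{2}$$

Any unitary matrix of order $n$ describes a change of the first $n$ functions among themselves, namely $\psi_i=\sum_jT_{ij}^*\phi_j$.

Call a non-negative matrix $A$ *substochastic* if all its row-sums and column-sums are at most one. Kakutani's argument (ref 16, appendix II) shows that a finite substochastic matrix lies, element by element, below a double-stochastic matrix of the same order.

**Definition.** Let $K\ge1$. A matrix $T$ *dominates* the substochastic matrix $A$ *with factor* $K$ if

$$|T_{ij}|^2\ge\frac{A_{ij}}{A_{ij}+K(1-A_{ij})}\qquad\text{for all } i,j. \tag{3}$$

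Eq 3 says that the odds $|T_{ij}|^2/(1-|T_{ij}|^2)$ are at least $1/K$ times the odds $A_{ij}/(1-A_{ij})$. If we write $A_{ij}=\cos^2\alpha_{ij}$ and $|T_{ij}|=\cos\theta_{ij}$, with angles in $[0,\pi/2]$, it reads $\tan\theta_{ij}\le\sqrt K\tan\alpha_{ij}$. It protects the small and the large elements alike, for it implies

$$|T_{ij}|^2\ge A_{ij}/K,\qquad 1-|T_{ij}|^2\le K(1-A_{ij}). \tag{4}$$

It costs nothing to treat an arbitrary non-negative $n\times n$ matrix of weights $w_{ij}$. The weights remaining in the row and in the column of the position $(i,j)$ will be written

$$p_{ij}=\sum_{l\ne j}w_{il},\qquad q_{ij}=\sum_{k\ne i}w_{kj}. \tag{5}$$

When $w=A$ is substochastic, both are at most $1-A_{ij}$.

The next two sections depend on a way of moving one element of a unitary matrix freely. The rest of its row and column is only rescaled, and all the other elements change affinely.

**Lemma 1.** Let $T$ be unitary of order $n$, with $x=T_{11}$ and $|x|<1$. There are unit vectors $b,c$ and a matrix $D$ such that

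$$T(y)=\begin{pmatrix}y&\sqrt{1-|y|^2}\;b^\dagger\\ \sqrt{1-|y|^2}\;c&D-y^*cb^\dagger\end{pmatrix} \tag{6}$$

is unitary for every scalar $y$ with $|y|\le1$, and $T(x)=T$.

**Proof.** The first row and column of $T$ determine $b$ and $c$. Let $R$ be the remaining block. Orthogonality to the first row and column gives $Rb=-x^*c$ and $c^\dagger R=-x^*b^\dagger$. Hence $D=R+x^*cb^\dagger$ satisfies $Db=0$ and $c^\dagger D=0$, and $T(x)=T$.

If $v$ is orthogonal to $b$, then $T(y)$ sends $(0,v)$ to $(0,Dv)$. On such vectors it agrees with $T$ and is therefore isometric, and the images are orthogonal to $(1,0)$ and $(0,c)$. The two remaining basis vectors $(1,0)$ and $(0,b)$ are sent to

$$\bigl(y,\sqrt{1-|y|^2}\,c\bigr)\quad\text{and}\quad\bigl(\sqrt{1-|y|^2},-y^*c\bigr).$$

These are orthonormal and lie in the plane of $(1,0)$ and $(0,c)$. This proves the lemma.

## SECTION III

## DOMINATING PROPERTY OF THE SUM-MAXIMIZING REAL SYSTEM

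We single out a real system by a variational condition. On the compact group of real orthogonal matrices of order $n$, put

$$\Phi(T)=\sum_{k,l}\sqrt{w_{kl}}\;|T_{kl}|. \tag{7}$$

**Theorem 1.** Every orthogonal matrix maximizing $\Phi$ satisfies

$$T_{ij}^2\ge\frac{w_{ij}}{w_{ij}+\bigl(\sqrt{p_{ij}}+\sqrt{q_{ij}}\bigr)^2}\qquad\text{whenever } w_{ij}>0. \tag{8}$$

In particular, every substochastic matrix of order $n$ is dominated with factor 4 by a real orthogonal matrix of order $n$. For each $n\ge3$ no smaller factor suffices, even for double-stochastic matrices.

**Proof.** Relabel so that $i=j=1$, and write $w,p,q$ for $w_{11},p_{11},q_{11}$. If $x=T_{11}$ has modulus one there is nothing to prove. Otherwise substitution of eq 6 in eq 7 gives

$$\Phi(T(y))=g(y)+h(y),\qquad g(y)=\sqrt w\,|y|+\kappa\sqrt{1-y^2}, \tag{9}$$

where, with $k$ and $l$ running from 2 to $n$,

$$\kappa=\sum_l\sqrt{w_{1l}}\,|b_l|+\sum_k\sqrt{w_{k1}}\,|c_k|,\qquad h(y)=\sum_{k,l}\sqrt{w_{kl}}\;|D_{kl}-yc_kb_l|.$$

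The Schwarz inequality gives $\kappa\le\sqrt p+\sqrt q$. It also shows that $g$ attains its maximum on $[-1,1]$ exactly at $\pm y_0$, where $y_0=\sqrt{w/(w+\kappa^2)}$.

Suppose $|x|<y_0$. The function $h$ is convex, so at one of the two points $\pm y_0$ it is at least $h(x)$. At that point $g$ is strictly larger than $g(x)$, which contradicts the maximality of $T$. Therefore $x^2\ge y_0^2$, and eq 8 follows.

For substochastic weights we have $(\sqrt p+\sqrt q)^2\le4(1-w)$, which gives eq 3 with $K=4$. The last assertion is proved by the first example of section VI.

## SECTION IV

## DOMINATING PROPERTY OF THE PRODUCT-MAXIMIZING COMPLEX SYSTEM

The only property of $h$ used above was that it attains its maximum over an interval at an end. In the complex plane subharmonic functions have the corresponding property, and this allows a better choice of functional. On the complex unitary matrices of order $n$, put

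$$\Pi(T)=\prod_{k,l}|T_{kl}|^{w_{kl}}. \tag{10}$$

Here and below, factors with exponent zero are omitted. The function $\Pi$ is continuous. Its maximum is positive, because the Fourier matrix has no vanishing element.

**Theorem 2.** Every unitary matrix maximizing $\Pi$ satisfies

$$|T_{ij}|^2\ge\frac{w_{ij}}{w_{ij}+p_{ij}+q_{ij}}\qquad\text{whenever } w_{ij}>0. \tag{11}$$

In particular, every substochastic matrix of order $n$ is dominated with factor 2 by a complex unitary matrix of order $n$.

**Proof.** We keep the notation of the last proof, and may again suppose $|x|<1$. Substitution of eq 6 in eq 10 gives

$$\Pi(T(y))=\gamma\,g(|y|)\,h(y), \tag{12}$$

where $\gamma$ does not depend on $y$, and now

$$g(t)=t^w(1-t^2)^{(p+q)/2},\qquad h(y)=\prod_{k,l\ge2}|D_{kl}^*-yc_k^*b_l|^{w_{kl}}.$$

Since $\Pi(T)>0$, both $\gamma$ and $h(x)$ are positive. The function $\log h$ is a non-negative combination of logarithms of moduli of non-zero polynomials in $y$. Hence it is subharmonic in the whole plane. Differentiation shows that $g$ increases strictly on $[0,y_0]$, where $y_0=\sqrt{w/(w+p+q)}$.

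Suppose $|x|<y_0$. By the maximum principle there is a point $y$ with $|y|=y_0$ and $h(y)\ge h(x)$. Then $\Pi(T(y))>\Pi(T)$, which is impossible. This proves eq 11. For substochastic weights $p+q\le2(1-w)$, which gives eq 3 with $K=2$.

In words, each transition receives at least its proportional share of the weight lying in its own row and column. If all the weight lies in one row, the right-hand sides of eq 11 add up to one, and likewise for one column. Hence neither $p_{ij}$ nor $q_{ij}$ can in general be given a coefficient smaller than one.

Theorems 1 and 2 bear on information compression as follows. Let $A$ be double-stochastic, let $T$ dominate it with $K=4$ or $2$, and put $B_{ij}=|T_{ij}|^2$. By eq 4,

$$B=\frac1K A+\Bigl(1-\frac1K\Bigr)A', \tag{13}$$

where $A'$ is again double-stochastic. Take any ensemble with L-K functions $\phi_1,\dots,\phi_n$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of sum one. Let $F(\rho)$ be either the entropy $-\sum\rho_i\log\rho_i$ or a truncation error $1-\sum_{i\le m}\rho_i$. Each is concave, and $F(A'\lambda)\ge F(\lambda)$ by lemma 1 and theorem 2 of ref 16. Therefore

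$$F(B\lambda)-F(\lambda)\ge\frac1K\bigl[F(A\lambda)-F(\lambda)\bigr]. \tag{14}$$

Thus one actual change of system produces a fixed fraction of the deterioration predicted by $A$, for all these ensembles and criteria at once. It does so while displacing each function only by $\sin^2\theta_{ii}\le K(1-A_{ii})$.

## SECTION V

## DOMINATION OF CORNERS AND OF INFINITE MATRICES

The matrix to which Kakutani's lemma was applied has the form $|C_{ij}|^2$, where $C$ is a corner of the unitary matrix of eq 1. Such corners are exactly the contractions, since a contraction is a corner of a unitary matrix of twice its order. For these special matrices one may hope for the factor $K=1$.

**Theorem 3.** Consider the assertion that every contraction $C$ of finite order $n$ admits a unitary $T$ of order $n$ with $|T_{ij}|\ge|C_{ij}|$ for all $i,j$. With real scalars it holds if and only if $n\le2$. With complex scalars it holds if and only if $n\le3$.

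The case $n=1$ is trivial. For $n=2$ Kakutani's lemma suffices, because a double-stochastic matrix of order two consists of the squared elements of a rotation. The complex case $n=3$ is treated in appendix I, and the counterexamples are given in section VI.

Continuous signals require infinitely many functions, and the new system should be complete. A limit of finite unitary matrices need only be a contraction, so a further argument is needed.

**Theorem 4.** Let $C$ be a real or complex contraction on the space of square-summable infinite sequences, and let $0<\epsilon<1$. There is a matrix $T$ over the same scalars with $T^\dagger T=TT^\dagger=I$ and

$$|T_{ij}|\ge(1-\epsilon)|C_{ij}|\qquad\text{for all } i,j. \tag{15}$$

The proof is in appendix II. One cannot take $\epsilon=0$: if $C_{i+1,i}=1$ for all $i$, the first row of $T$ would have to vanish.

**Corollary.** Every infinite substochastic matrix is dominated by a real contraction with factor 4, and by a complex contraction with factor 2. If the right-hand side of eq 3 is multiplied by any fixed number less than one, the contraction may be taken unitary.

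**Proof.** Apply theorem 1 or 2 to the $n\times n$ corner, and border the resulting matrix with zeros. As $n\to\infty$, a subsequence converges element by element to a contraction satisfying eq 3. Then apply theorem 4.

Taking $A_{ij}=a_{ij}^2$ and using eq 4, we obtain Lust-Piquard's theorem with $\|Y\|\le2$ for real $Y$, and with $\|Y\|\le\sqrt2$ for complex $Y$. With any larger constant, $Y$ may be taken to be that constant times a unitary operator.

## SECTION VI

## EXAMPLES OF LOW ORDER: THREE AND FOUR FUNCTIONS

Each example below extends to higher finite orders by taking a direct sum with a unit matrix. Indeed, an element of modulus one in a unitary matrix forces the rest of its row and column to vanish.

**Three real functions.** Every real orthogonal matrix of order three has an element of modulus at most $1/3$. To verify this elementary fact, suppose no element vanishes. The six signed terms of the determinant have product $-\prod T_{ij}^2<0$, so one of them has the sign opposite to $\det T$. This relation survives permutations of columns and changes of sign of rows. Bring that term to the diagonal and make its three factors negative. Then $\det T=1$, so $T$ is a rotation and its trace is at least $-1$. Hence $\sum_i|T_{ii}|\le1$.

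For the matrix $A_{ij}=1/3$, eq 3 demands $T_{ij}^2\ge1/(1+2K)$. Therefore $K\ge4$, which completes theorem 1.

The matrix with $-1/2$ on the diagonal and $1/2$ elsewhere has eigenvalues $1/2,-1,-1$. It is a contraction whose elements all exceed $1/3$ in modulus. This completes the real part of theorem 3.

**Three complex functions.** Let $A_{ii}=1-\epsilon$ and $A_{12}=A_{23}=A_{31}=\epsilon$, the other elements being zero. Suppose a unitary $T$ dominates $A$ with factor $K$, where $K\epsilon<1$. By eq 4, the off-diagonal part of each row of $T$ has squared length at most $K\epsilon$, while $|T_{12}|^2$ and $|T_{23}|^2$ are at least $\epsilon/K$. Orthogonality of the first two rows gives

$$|T_{21}|\ge|T_{12}||T_{22}|-|T_{13}||T_{23}|\ge\sqrt{\epsilon/K}\,\sqrt{1-K\epsilon}-K\epsilon.$$

Insert this in $|T_{21}|^2+|T_{23}|^2\le K\epsilon$, divide by $\epsilon$ and let $\epsilon\to0$. We find $2/K\le K$. The factor 2 in theorem 2 therefore cannot be lowered below $\sqrt2$.

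**Four complex functions.** With $\omega=e^{2\pi i/3}$, put

$$C=\begin{pmatrix}0&0&0&1/2\\ 1/\sqrt6&\omega/\sqrt6&\omega^2/\sqrt6&\sqrt6/4\\ 1/\sqrt6&\omega/\sqrt6&\omega^2/\sqrt6&-\sqrt6/4\\ 1/\sqrt3&1/\sqrt3&1/\sqrt3&0\end{pmatrix}. \tag{16}$$

Consider the orthonormal column vectors

$$u=\frac{(0,1,1,0)}{\sqrt2},\quad v=\frac{(-\sqrt6,1,-1,0)}{2\sqrt2},\quad c=\frac{(2,\sqrt6,-\sqrt6,0)}{4},\quad e=(0,0,0,1).$$

The matrix $C$ is the sum of the products of $u,c,e$ with the orthonormal rows $(1,\omega,\omega^2,0)/\sqrt3$, $(0,0,0,1)$, $(1,1,1,0)/\sqrt3$, respectively. Hence it is a contraction.

Suppose $T$ is unitary and $|T_{ij}|\ge|C_{ij}|$. The last row and column of $C$ have length one, so those of $T$ have the same moduli. After multiplying rows and columns by phases, we may assume that they equal those of $C$. The first three columns of $T$ are then orthogonal to $c$, and have the form

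$$\alpha_lv+\beta_lu+e/\sqrt3,\qquad l=1,2,3.$$

The matrix of order three with columns $(\alpha_l,\beta_l,1/\sqrt3)$ is unitary. Define real numbers by

$$x_l+iy_l=\alpha_l\beta_l^*,\qquad z_l=|\beta_l|^2-\tfrac13=\tfrac13-|\alpha_l|^2.$$

The three vectors $(x_l,y_l,z_l)$ have length $1/3$ and sum zero. They therefore lie in a plane at angles of $120^\circ$. Their squared components along any direction add up to at most $\frac32\cdot\frac19=\frac16$. Applying this to the $y$-direction, we get

$$\sum_l(x_l^2+z_l^2)\ge\tfrac13-\tfrac16=\tfrac16. \tag{17}$$

Domination in the second and third rows says that $|\beta_l\pm\alpha_l/2|^2\ge1/3$ for both signs, that is,

$$|x_l|\le t_l,\qquad\text{where } t_l=\tfrac34z_l+\tfrac1{12}.$$

The $t_l$ are non-negative and have sum $1/4$, so $\sum t_l^2\le1/16$. Consequently

$$\sum_lx_l^2\le\tfrac1{16},\qquad\sum_lz_l^2=\tfrac{16}9\Bigl(\sum_lt_l^2-\tfrac1{48}\Bigr)\le\tfrac2{27}.$$

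Since $\frac1{16}+\frac2{27}<\frac16$, this contradicts eq 17. The assertion of theorem 3 therefore fails for complex $n\ge4$.

## SECTION VII

## EXAMPLE OF HIGH ORDER: CHAINS WITHOUT SHORT CYCLES

The preceding examples all contain large elements. The following one shows that some loss remains when all the elements are small, even if we require only $|T_{ij}|^2\ge A_{ij}/L$ and allow $T$ to be any complex contraction.

Fix $d\ge3$. There are $d$-regular graphs whose shortest cycle is arbitrarily long (ref 8). By passing to the bipartite double cover we may take them bipartite, with $n$ vertices on each side. Let $A_{ij}=1/d$ on the edges and zero elsewhere.

Given $T$ as above, put $M_{ij}=d^{-1/2}T_{ij}/|T_{ij}|$ on the edges and zero elsewhere. If $\sigma_1,\dots,\sigma_n$ are the singular values of $M$, then

$$\frac1{\sqrt L}\le\frac1n\operatorname{tr}(M^\dagger T)\le\frac1n\sum_k\sigma_k. \tag{18}$$

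A closed walk shorter than the shortest cycle crosses each edge equally often in both directions, so the phases of $M$ cancel along it. Thus, as the cycles grow longer, each moment of the distribution of the numbers $\pm\sigma_k$ becomes equal to the corresponding moment for the $d$-regular tree. Since $\sigma_k\le\sqrt d$, these distributions converge to the rescaled spectral distribution of the tree. By ref 11 its density is

$$\frac{\sqrt{4-4/d-t^2}}{2\pi(1-t^2/d)},\qquad t^2\le4-4/d.$$

If one value of $L$ serves for all these graphs, we may next let $d\to\infty$. Eq 18 becomes

$$\frac1{\sqrt L}\le\frac1{2\pi}\int_{-2}^2|t|\sqrt{4-t^2}\,dt=\frac8{3\pi}. \tag{19}$$

For complex systems the best universal $L$ therefore lies between $9\pi^2/64\approx1.388$ and 2. For real orthogonal matrices it lies between 3 and 4, by section VI and theorem 1. The sharpness asserted in theorem 1 concerns the factor $K$ of eq 3, and does not determine this weaker constant $L$.

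## APPENDIX I

## PROOF OF THEOREM 3 FOR THREE COMPLEX FUNCTIONS

We use the triangle criterion of ref 1. The computation amounts to completing $C$ to a quaternionic unitary matrix; the squared moduli of such matrices are studied in ref 6.

Write $C=P\Sigma Q^\dagger$, with $P,Q$ unitary and $\Sigma$ diagonal, $0\le\Sigma\le I$. Put $E=P(I-\Sigma^2)^{1/2}Q^{\mathsf T}$, where $\mathsf T$ denotes the transpose. Then

$$CC^\dagger+EE^\dagger=I,\qquad C^\dagger C+(E^\dagger E)^*=I,\qquad CE^{\mathsf T}=EC^{\mathsf T}. \tag{20}$$

The first two identities show that $B_{ij}=|C_{ij}|^2+|E_{ij}|^2$ is double-stochastic. For $l=1,2,3$ form the vector

$$v_l=\bigl(C_{1l}C_{2l}^*+E_{1l}E_{2l}^*,\;\;C_{1l}E_{2l}-E_{1l}C_{2l}\bigr).$$

By Lagrange's identity its length is $\sqrt{B_{1l}B_{2l}}$. By the first and third identities of eq 20, $v_1+v_2+v_3=0$. The three lengths are thus the sides of a triangle, possibly degenerate. Drawing it in the complex plane, we obtain angles $\chi_l$ with

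$$\sum_l\sqrt{B_{1l}B_{2l}}\;e^{i\chi_l}=0.$$

The rows $T_{1l}=\sqrt{B_{1l}}$ and $T_{2l}=\sqrt{B_{2l}}\,e^{i\chi_l}$ are therefore orthonormal. Complete them to a unitary matrix. Its third row satisfies $|T_{3l}|^2=1-B_{1l}-B_{2l}=B_{3l}$. Hence $|T_{ij}|^2=B_{ij}\ge|C_{ij}|^2$ for all $i,j$, as required.

## APPENDIX II

## PROOF OF THEOREM 4

As in Kakutani's argument, we repair the deficient rows and columns one at a time. To keep the matrix a contraction, each repair is spread thinly over many distant rows or columns. The coordinate vectors are denoted by $e_j$.

**Lemma 2.** Given an infinite contraction $C$, an index $j$ and $0<\epsilon<1$, there is a contraction $C'$ over the same scalars such that $|C'_{kl}|\ge(1-\epsilon)|C_{kl}|$ for all $k,l$, and $\|C'e_j\|\ge1-\epsilon$.

**Proof.** Put $\Delta=I-C^\dagger C\ge0$. If $\Delta_{jj}=0$, take $C'=C$. Otherwise define the row vector $t_0=e_j^\dagger\Delta/\sqrt{\Delta_{jj}}$. By the Schwarz inequality for $\Delta$,

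$$|t_0v|^2\le\|v\|^2-\|Cv\|^2, \tag{21}$$

with equality for $v=e_j$.

Fix an integer $N>1/\epsilon$, and let $\delta>0$. The rows of the matrix $(|C_{kl}|)$ have length at most one and tend to zero in each coordinate, so they tend weakly to zero. We can therefore choose successively rows $t_1,\dots,t_N$ of $C$, with distinct indices $k_1,\dots,k_N$, such that

$$|t_r(j)|\le\delta,\qquad\sum_l|t_r(l)||t_s(l)|\le\delta\qquad(0\le s<r\le N). \tag{22}$$

For $r=0,\dots,N$ let

$$S_r=\{\,l:\ |t_r(l)|>2N|t_s(l)|\ \text{ for all } s\ne r,\ 0\le s\le N\,\}.$$

These sets are disjoint. Let $t_r'$ equal $t_r$ on $S_r$ and zero elsewhere. If $l\notin S_r$, then $|t_r(l)|^2\le2N|t_r(l)||t_s(l)|$ for some $s\ne r$. By eq 22,

$$\|t_r-t_r'\|^2\le2N^2\delta. \tag{23}$$

With the unit vector $\eta=N^{-1/2}(e_{k_1}+\dots+e_{k_N})$, define

$$X=C+\eta\Bigl(t_0-N^{-1/2}\sum_{s=1}^Nt_s\Bigr),\qquad Y=C+\eta\Bigl(t_0'-N^{-1/2}\sum_{s=1}^Nt_s'\Bigr).$$

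Since $X=(I-\eta\eta^\dagger)C+\eta t_0$, we have

$$\|Xv\|^2=\|Cv\|^2-|\eta^\dagger Cv|^2+|t_0v|^2.$$

By eq 21 and eq 22, $X$ is a contraction and $\|Xe_j\|^2\ge1-N\delta^2$. By eq 23,

$$\|Y-X\|\le\mu,\qquad\text{where }\mu=(1+\sqrt N)N\sqrt{2\delta}.$$

It remains to compare the elements of $Y$ with those of $C$. Only the rows $k_r$ have changed, and row $k_r$ of $Y$ is

$$t_r+N^{-1/2}t_0'-N^{-1}\sum_{s=1}^Nt_s'.$$

On $S_r$ this equals $(1-1/N)t_r$. On $S_s$ with $s\ne r$, including $s=0$, its modulus is at least $|t_s|/N-|t_r|\ge|t_r|$. Elsewhere it equals $t_r$. Thus $|Y_{kl}|\ge(1-1/N)|C_{kl}|$ for all $k,l$.

The matrix $C'=Y/(1+\mu)$ is a contraction. Since $1/N<\epsilon$, and $\mu\to0$ as $\delta\to0$, it has both required properties when $\delta$ is small. This proves the lemma.

**Proof of theorem 4.** By taking hermitian conjugates, lemma 2 applies to rows as well as columns. List the rows and columns in one sequence in which each occurs infinitely often. Starting from $C^{(0)}=C$, obtain $C^{(m)}$ by applying the lemma to $C^{(m-1)}$ and the $m$-th member of the list, with $\epsilon_m=2^{-m}\epsilon$.

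A subsequence of the $C^{(m)}$ converges element by element to a contraction $T$. For every $m\ge0$,

$$|T_{kl}|\ge|C^{(m)}_{kl}|\prod_{r>m}(1-\epsilon_r)\ge(1-2^{-m}\epsilon)\,|C^{(m)}_{kl}|. \tag{24}$$

The case $m=0$ is eq 15. If a row or column is treated at step $m$, eq 24 shows that its length in $T$ is at least $(1-2^{-m}\epsilon)^2$. This happens for arbitrarily large $m$, so every row and column of $T$ has length one. The positive semidefinite matrices $I-T^\dagger T$ and $I-TT^\dagger$ then have zero diagonals, and hence vanish. The theorem is proved.
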